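# Incremental Principal Component Analysis With an Optimal Three-Halves Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Incremental principal component analysis (PCA) on the Gram matrix keeps $k$ eigenpairs and receives the inner products of new samples with old ones. Zhao, Yuen, and Kwok bounded the eigenvector error caused by one truncation to first order in the largest discarded eigenvalue $\varepsilon$. This paper determines the best possible order and constant. If the discarded eigenvalues are replaced by $3\varepsilon/4$, an eigenvector with an isolated eigenvalue $\lambda>0$ is updated with error at most $(1/4+o(1))(\varepsilon/\lambda)^{3/2}$ as $\varepsilon\to0$. The underlying bound is nonasymptotic and vanishes for low-rank-plus-shift matrices. For the dominant eigenspace, both the exponent and the constant are optimal in the worst case among randomized methods that summarize $m$ old samples in $S$ bits and reevaluate $t$ old inner products, provided that $(S+m)(t+m)=o(m^3)$. The exponent also persists over many updates. For any fixed stream of $N$ samples, a randomized algorithm in exact arithmetic sees each inner product once and stores $O(k\log^3N)$ vectors. With high probability, its dominant eigenspace has error $O(\log N)(\lambda_{k+1}/\lambda_k)^{3/2}$ whenever $\lambda_k/\lambda_{k+1}\ge C\log^2N$. If the $k$th eigenvalue of the initial batch exceeds $\lambda_{k+1}$, a deterministic algorithm with $3k$ vectors removes the logarithms.**

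***Index Terms*—Error analysis, incremental principal component analysis, kernel PCA, lower bound, singular value decomposition (SVD).**

## I. Introduction

In face recognition [2] and in kernel methods [3], PCA is usually computed from the Gram matrix of the samples. This matrix grows as samples are enrolled, and storing or decomposing it repeatedly becomes expensive. Incremental PCA (IPCA) keeps a small summary instead. The basic question is how close the resulting eigenvectors can be to those of batch PCA.

Earlier work falls into two categories. The first sees only the stream of sample vectors. It includes SVD updating [4], whose accuracy is bounded through the discarded singular values in [5], [6]. It also includes Frequent Directions [7] and its kernel version [8]. These control the covariance matrix, and the resulting eigenvector bounds are linear in the sum of the trailing eigenvalues. Price and Xun [9] obtained a guarantee for $k=1$ in terms of $R=\lambda_1/\lambda_2$. For $n$ samples in dimension $d$ and $R\ge C\log n\log d$, the sine of their error angle is $O(\sqrt{\log d/R})$, up to a negligible term. They also showed that error below $c/R$ requires $\Omega(d^2/R^3)$ bits.

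The second category updates a symmetric matrix, and so may use the inner products of a new sample with all old ones. The SVDU-IPCA method of Zhao, Yuen, and Kwok [1] is of this kind. Their main theorem bounds the effect of one truncation by a multiple of $\varepsilon$ plus an unspecified $O(\varepsilon^2)$ term. For rank-one updates, Mitz, Sharon, and Shkolnisky [10] replace the unknown eigenvalues by a constant $\mu$. Their eigenvector error is linear in the deviation from $\mu$, and it becomes quadratic if one may multiply by the full old matrix. Products with the old matrix are also used in [11]. For a given subspace, Nakatsukasa and Tang [12] show that Nyström extraction can be much more accurate than Rayleigh–Ritz extraction.

This paper works in the second category and proves the following.

1) For one update, the error is at most $\frac14(\varepsilon/\lambda)^{3/2}$ to leading order, and the eigenvalue gap enters only at order $\varepsilon^2$ (Theorem 1 and Corollary 1). The idea of a constant replacement is taken from [10]. The extra half power comes from positive semidefiniteness, and the constant comes from a Chebyshev polynomial.
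2) No method does better in the worst case, unless the product of its memory and its number of reevaluations is of cubic order (Theorem 2). This determines the asymptotic minimax error of one update (Corollary 2).
3) Under the spectral conditions stated in the abstract, the exponent $3/2$ holds after any number of updates, with a loss of $O(\log N)$ from an empty start (Theorem 3) and with no logarithm from a good initial batch (Theorem 4).

Section II reviews the background, Section III gives the algorithms, and Section IV analyzes them. Section V treats kernel PCA, Section VI works out an example, and Section VII concludes. Two matrix lemmas are proved in the Appendix.

## II. Brief Review on PCA and SVD Updating

### A. Principal Component Analysis

Let $X=[x_1,\ldots,x_n]$ and $\Sigma=X^{\mathrm T}X$. As in [1], the samples are either uncentered or centered at a fixed vector. Write $\lambda_1\ge\cdots\ge\lambda_n\ge0$ for the eigenvalues of $\Sigma$ and $v_1,\ldots,v_n$ for orthonormal eigenvectors, and let $V_k=[v_1,\ldots,v_k]$. The principal directions, or eigenfaces, are the vectors $Xv_i$. Norms without a subscript are Euclidean or spectral.

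For a symmetric matrix $A$, let $\sin\Theta_k(\Sigma,A)$ be the sine of the largest angle between the dominant $k$-dimensional eigenspaces of $\Sigma$ and $A$. The Davis–Kahan theorem [14] states that, if $\lambda_k>\lambda_{k+1}(A)$, then

$$\sin\Theta_k(\Sigma,A)\le\frac{\|(\Sigma-A)V_k\|}{\lambda_k-\lambda_{k+1}(A)}.\tag{1}$$

### B. SVD Updating

Suppose that $r$ samples are added to $m>k$ old ones, so that $n=m+r$ and

$$\Sigma=\begin{bmatrix}\Sigma_1&\Sigma_2\\ \Sigma_2^{\mathrm T}&\Sigma_3\end{bmatrix}.$$

Let $\gamma_1\ge\cdots\ge\gamma_m$ be the eigenvalues of $\Sigma_1$, let $U_k\Gamma_kU_k^{\mathrm T}$ be its best rank-$k$ approximation, and put $\varepsilon=\gamma_{k+1}$. Interlacing gives $\varepsilon\le\lambda_{k+1}$.

Let $\hat\Sigma$ be $\Sigma$ with $\Sigma_1$ replaced by $U_k\Gamma_kU_k^{\mathrm T}$, and let $(\hat\lambda_i,w_i)$ be its eigenpairs. Theorem 2 of [1] states that, for a simple eigenvalue $\hat\lambda_i>0$,

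$$\|v_i-w_i\|\le2\varepsilon\left(\sum_{j\ne i}\left|\frac{\beta_{ji}}{\hat\lambda_i-\hat\lambda_j}\right|+\frac12\right)+O(\varepsilon^2),\tag{2}$$

where $\beta_{ji}=w_j^{\mathrm T}(\Sigma-\hat\Sigma)w_i/\varepsilon$. Theorem 1 of [1] states that there is no error when $\Sigma$ is a positive semidefinite matrix of rank $k$ plus $\sigma^2I$.

The SVDU-IPCA algorithm does not itself diagonalize $\hat\Sigma$. It diagonalizes $W^{\mathrm T}\Sigma W$ with $W=\mathrm{diag}(U_k,I_r)$ and returns the Ritz vectors. Section VI shows that their error can be of order $\varepsilon^{1/2}$. The bounds below concern the vectors that the proposed algorithms actually return.

## III. Proposed IPCA Algorithms

### A. A Single Update

Let $W$ be an $n\times\ell$ matrix with orthonormal columns. Put

$$Y=\Sigma W,\qquad\Pi=I-WW^{\mathrm T},\qquad\delta=\|\Pi\Sigma\Pi\|=\|X\Pi\|^2.$$

The pair $(W,Y)$ determines all of $\Sigma$ except the block $\Pi\Sigma\Pi$. Replacing that block by $\mu\Pi$ gives

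$$\hat\Sigma(\mu)=\Sigma-\Pi\Sigma\Pi+\mu\Pi=YW^{\mathrm T}+WY^{\mathrm T}-W(W^{\mathrm T}Y)W^{\mathrm T}+\mu\Pi.\tag{3}$$

This matrix equals $\mu I$ on the orthogonal complement of $\mathrm{range}[W,Y]$. Its other eigenpairs therefore come from a problem of order at most $2\ell$.

*Algorithm 1—Single Update:* The inputs are $U_k$, $\Gamma_k$, $\varepsilon$, $\Sigma_2$, and $\Sigma_3$.

1) Form
$$W=\begin{bmatrix}U_k&0\\0&I_r\end{bmatrix},\qquad Y=\begin{bmatrix}U_k\Gamma_k&\Sigma_2\\ \Sigma_2^{\mathrm T}U_k&\Sigma_3\end{bmatrix}.$$
2) Set $\mu=3\varepsilon/4$ and diagonalize $\hat\Sigma(\mu)$ on $\mathrm{range}[W,Y]$.
3) Return the eigenpairs whose eigenvalues exceed $\mu$.

For this $W$, we have $\delta=\varepsilon$, and $\hat\Sigma(0)$ is the matrix $\hat\Sigma$ of [1].

### B. Many Updates

Samples now arrive one at a time, up to a total of $N\ge4$. A block is processed sample by sample. The $n$th sample supplies the last column $(b;c)$ of the enlarged matrix $\Sigma$.

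Products with $\Sigma$ can be kept exactly. When a stored vector $q$ is padded with a zero, $\Sigma q$ gains the entry $b^{\mathrm T}q$. The new coordinate vector $e_n$ has $\Sigma e_n=(b;c)$. Any linear combination of stored vectors is applied to their products as well.

The algorithm passes the vectors rejected by SVD updating through $M$ further stages. Set

$$M=\lceil\log_2N\rceil,\qquad p=\lceil9\ln N\rceil,\qquad\kappa=403pk.$$

Each of these stages stores a matrix $B$ with at most $\kappa$ orthonormal columns, the product $\Sigma B$, an upper trapezoidal matrix $C$ with $\kappa$ columns, and $n\times\kappa$ arrays $H_0,\ldots,H_{p-1}$. Initially, $B$ and $C$ are empty and the arrays are zero.

*Algorithm 2—Repeated Updates:* When sample $n$ arrives, pad all stored vectors and proceed as follows.

1) Stage 0 appends $e_n$ to its orthonormal basis. If the basis now has $k+1$ vectors, it emits a Ritz vector of smallest Ritz value to stage 1 and keeps the orthogonal complement of that vector in the span.
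2) Stage $i\in\{1,\ldots,M\}$, on receiving $q$ and $\Sigma q$, does the following.
   - a) Draw a standard Gaussian row $z_0\in\mathbb R^{1\times\kappa}$. For $a=0,\ldots,p-1$, compute
   $$z_{a+1}=(\Sigma q)^{\mathrm T}H_a+\tfrac12(q^{\mathrm T}\Sigma q)z_a.$$
   Then add $qz_a$ to $H_a$ for each $a<p$.
   - b) Append the column $q$ to $B$ and the row $z_p$ to $C$. Restore the trapezoidal form by Givens rotations, $C\leftarrow O^{\mathrm T}C$ and $B\leftarrow BO$.
   - c) If $B$ has $\kappa+1$ columns, the last row of $C$ is zero. Delete that row, remove the last column of $B$, and emit it to the next stage. Vectors emitted by stage $M$ are dropped.
3) On request, collect the bases of all stages in $W$ and their products in $Y$. Return the leading eigenpairs of $\hat\Sigma(0)$, or those of the Nyström matrix $\tilde\Sigma=Y(W^{\mathrm T}Y)^\dagger Y^{\mathrm T}$.

### C. Updates From an Initial Batch

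*Algorithm 3—Anchored Updates:* Start from $Z=U_k$, $Z'=U_k\Gamma_k$, and $Z''=U_k\Gamma_k^2$.

1) For each new column $(b;c)$, update the three arrays simultaneously:
$$Z\leftarrow\begin{bmatrix}Z\\0\end{bmatrix},\qquad Z'\leftarrow\begin{bmatrix}Z'\\b^{\mathrm T}Z\end{bmatrix},\qquad Z''\leftarrow\begin{bmatrix}Z''+bb^{\mathrm T}Z\\b^{\mathrm T}Z'+c\,b^{\mathrm T}Z\end{bmatrix}.$$
Block multiplication shows that $Z'=\Sigma Z$ and $Z''=\Sigma^2Z$ remain true.
2) On request, let $W$ be an orthonormal basis of $\mathrm{range}[Z,Z']$, obtain $Y$ from $[Z',Z'']$, and return the leading eigenpairs of $\hat\Sigma(0)$.

## IV. Analysis of the Proposed Algorithms

### A. Error of $\hat\Sigma(\mu)$

Assume $\ell<n$, since otherwise there is no error. Fix $s\in[0,\lambda_n]$. The choice $s=0$ is always allowed. The compression of $\Sigma$ to $\mathrm{range}(\Pi)$ has its eigenvalues $a$ in $[s,\delta]$. Define

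$$\omega=\max_a|a-\mu|\sqrt{a-s}.$$

The Chebyshev bound $|x^3-\frac34x|\le\frac14$ on $[0,1]$ gives, for any $\bar\delta\ge\delta$,

$$\omega\le\tfrac14(\bar\delta-s)^{3/2}\qquad\text{if }\mu=s+\tfrac34(\bar\delta-s).\tag{4}$$

If $\mu=0$, then $\omega=\delta\sqrt{\delta-s}$.

*Theorem 1:* Let $(\hat\lambda,w)$ be a unit eigenpair of $\hat\Sigma(\mu)$ with $\hat\lambda>\max(\mu,s)$. Let $J$ be a proper subset of $\{1,\ldots,n\}$ such that $g=\min_{j\notin J}|\lambda_j-\hat\lambda|>0$.

(a) The distance from $w$ to $\mathrm{span}\{v_j:j\in J\}$ is at most

$$\frac{\omega}{(\hat\lambda-\mu)\sqrt{\hat\lambda-s}}\left(1+\max_{j\notin J}\frac{\sqrt{(\delta-s)(\lambda_j-s)}}{|\lambda_j-\hat\lambda|}\right).$$

(b) Let $\hat\lambda_{k+1}$ be the $(k+1)$th eigenvalue of $\hat\Sigma(\mu)$. If $\lambda_k>\max(\hat\lambda_{k+1},s)$, then

$$\sin\Theta_k(\Sigma,\hat\Sigma(\mu))\le\frac{\omega}{(\lambda_k-\hat\lambda_{k+1})\sqrt{\lambda_k-s}}.$$

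Moreover, $\hat\lambda_{k+1}\le\lambda_{k+1}+\mu$ if $\mu\ge0$.

(c) If $s=0$ and $\mu\ge0$, the distance from the eigenface $Xw/\|Xw\|$ to $\mathrm{span}\{Xv_j:j\in J\}$ is at most

$$\frac{\omega\sqrt{\delta\hat\lambda}}{(\hat\lambda-\mu)^{3/2}\,g}.$$

*Proof:* The last assertion of (b) follows from $\hat\Sigma(\mu)\preceq\Sigma+\mu I$. For the rest, replacing $\Sigma$ and $\mu$ by $\Sigma-sI$ and $\mu-s$ shifts $\hat\Sigma(\mu)$ by $-sI$. We may therefore assume $s=0$, with $X$ a factor of the shifted matrix.

Let $E=\Sigma-\hat\Sigma(\mu)=\Pi\Sigma\Pi-\mu\Pi$. Then $E=E\Pi=\Pi E$, and

$$\|EX^{\mathrm T}\|^2=\|E\,\Pi\Sigma\Pi\,E\|=\omega^2.\tag{5}$$

Write $w=w'+w''$ with $w''=\Pi w$. The two components of the eigenvalue equation are

$$\Pi\Sigma w'=(\hat\lambda-\mu)w'',\qquad(I-\Pi)\Sigma w=\hat\lambda w'.$$

Taking inner products with $w''$ and $w'$, respectively, gives

$$\|Xw'\|^2=\hat\lambda\|w'\|^2-(\hat\lambda-\mu)\|w''\|^2\le\hat\lambda.$$

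Consider the residual $y=(\Sigma-\hat\lambda I)w=Ew''$. The first component equation gives $y=EX^{\mathrm T}Xw'/(\hat\lambda-\mu)$. By (5), and because $y\in\mathrm{range}(\Pi)$,

$$\|y\|\le\frac{\omega\sqrt{\hat\lambda}}{\hat\lambda-\mu},\qquad\|Xy\|^2\le\delta\|y\|^2.\tag{6}$$

Put $c_j=v_j^{\mathrm T}y=(\lambda_j-\hat\lambda)v_j^{\mathrm T}w$. Then $\sum_jc_j^2=\|y\|^2$ and $\sum_j\lambda_jc_j^2\le\delta\|y\|^2$. For $j\notin J$,

$$\hat\lambda\,v_j^{\mathrm T}w=\frac{\sqrt{\lambda_j}}{\lambda_j-\hat\lambda}\,\sqrt{\lambda_j}\,c_j-c_j.$$

The triangle inequality over $j\notin J$, together with (6), proves (a).

For (b), we have $V_k=X^{\mathrm T}XV_k\,\mathrm{diag}(\lambda_1,\ldots,\lambda_k)^{-1}$. Hence (5) gives

$$\|EV_k\|\le\omega/\sqrt{\lambda_k},\tag{7}$$

and (1) applies.

For (c), the squared distance from $Xw$ to the span is

$$\sum_{j\notin J}\frac{\lambda_jc_j^2}{(\lambda_j-\hat\lambda)^2}\le\frac{\delta\|y\|^2}{g^2}.$$

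Also, $\|Xw\|^2=\hat\lambda+w^{\mathrm T}Ew\ge\hat\lambda-\mu$. Now use (6). ■

*Corollary 1:* Let $g_i=\min\{\lambda_i,\min_{j\ne i}|\lambda_j-\lambda_i|\}>0$, and assume $\varepsilon\le g_i/2$. The $i$th eigenvector $w_i$ returned by Algorithm 1 satisfies

$$\sin\angle(v_i,w_i)\le\frac14\left(\frac{\varepsilon}{\lambda_i}\right)^{3/2}\left(1+C\,\frac{\sqrt{\varepsilon\lambda_i}}{g_i}\right),$$

where $C$ is an absolute constant.

*Proof:* Here $\|E\|\le3\varepsilon/4$, so $|\hat\lambda_i-\lambda_i|\le3\varepsilon/4$. It follows that $\hat\lambda_i-\mu\ge\lambda_i-3\varepsilon/2\ge\lambda_i/4$, and that $|\lambda_j-\hat\lambda_i|\ge\frac58|\lambda_j-\lambda_i|$ for $j\ne i$.

Apply Theorem 1(a) with $s=0$ and $J=\{i\}$. By (4), the first factor is at most $\frac14(\varepsilon/\lambda_i)^{3/2}(1+O(\varepsilon/\lambda_i))$. Since $\sqrt{\lambda_j}\le\sqrt{\lambda_i}+\sqrt{|\lambda_j-\lambda_i|}$ and $g_i\le\lambda_i$, the maximum in the second factor is at most $\frac{16}{5}\sqrt{\varepsilon\lambda_i}/g_i$. Finally, $\varepsilon/\lambda_i\le\sqrt{\varepsilon\lambda_i}/g_i$. ■

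Taking $\mu=0$ in Theorem 1 improves (2) to order $\varepsilon^{3/2}$ for the matrix $\hat\Sigma$ itself. By part (c), the eigenfaces have error of order $\varepsilon^2$.

If $\Sigma$ has the low-rank-plus-shift structure, take $s=\sigma^2=\varepsilon$. Then $\omega=0$ for every $\mu$, and (6) and (7) show that the eigenpairs above $\max(\mu,\sigma^2)$ are exact. Thus both theorems of [1] are covered by one estimate.

### B. Optimality of the Exponent and the Constant

An *$(S,t)$-procedure* has two phases. The first inspects $\Sigma_1$ without restriction and writes $S$ bits. The second receives these bits and the exact column of one new sample. It may read $t$ entries of $\Sigma_1$ exactly and adaptively, and it outputs a $k$-dimensional subspace. Computation is unlimited, and the phases may share random bits. The error is the sine of the largest angle between the output and $\mathrm{range}(V_k)$.

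Let $\mathcal C(m,k,\rho)$ consist of the positive semidefinite matrices of order $m+1$ with

$$\lambda_{k+1}\le1,\qquad1/\rho\le\lambda_k\le\lambda_1\le2/\rho.$$

Every matrix in this class has $\varepsilon/\lambda_k\le\rho$.

*Theorem 2:* For each $\xi\in(0,1/4)$, there are $c,\rho_0,m_0>0$ with the following property. Suppose that $\rho\le\rho_0$, $m\ge m_0$, $k\le m/2$, and

$$(S+m)(t+m)\le cm^3.$$

Then every $(S,t)$-procedure has, on some matrix in $\mathcal C(m,k,\rho)$, error greater than $(1/4-\xi)\rho^{3/2}$ with probability greater than $1/2$.

The proof answers many queries from one summary, as do the lower bounds for succinct matrix–vector multiplication in [13]. Recovering old data from a perturbed eigenvector is also the strategy of the lower bound in [9].

*Proof:* It suffices to treat $k=1$. For larger $k$, adjoin $k-1$ old samples of squared norm $1/\rho$, orthogonal to each other and to all other samples. The output subspace contains a unit vector that vanishes on these coordinates, and this vector solves the remaining problem with no larger error. The order is reduced by at most a factor of two.

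*Step 1: The matrices.* Put $\lambda=1/\rho$, $d=\lfloor\xi^2m/8\rfloor$, and $h=m-d$. Let $F\in\mathbb R^{h\times d}$ have independent $N(0,(1-\xi)^2/h)$ entries.

A standard Gaussian $h\times d$ matrix has norm greater than $\sqrt h+\sqrt d+x$ with probability at most $e^{-x^2/2}$ [15]. Since $\sqrt{d/h}\le\xi/2$, we have $\|F\|\le1$ except with probability $e^{-\xi^2h/8}$.

For a unit vector $z\in\mathbb R^d$, define

$$\Sigma_1=\begin{bmatrix}\frac34I_d&F^{\mathrm T}/\sqrt8\\F/\sqrt8&\frac12I_h\end{bmatrix},\qquad b=\sqrt{\frac\lambda2}\begin{bmatrix}z\\0\end{bmatrix},\qquad\Sigma=\begin{bmatrix}\Sigma_1&b\\b^{\mathrm T}&\lambda\end{bmatrix}.$$

The new column does not depend on $F$. Assume $\|F\|\le1$. The eigenvalues of $\Sigma_1$ are $1/2$ and $\frac58\pm\sqrt{\frac1{64}+\frac{\sigma^2}8}$, where $\sigma$ ranges over the singular values of $F$. They lie in $[1/4,1]$.

The leading block of $\Sigma_1^{-1}$ is $(\frac34I-\frac14F^{\mathrm T}F)^{-1}\preceq2I$. Hence $b^{\mathrm T}\Sigma_1^{-1}b\le\lambda$, so $\Sigma\succeq0$. Interlacing gives $\lambda_2\le1$. Also, $\lambda\le\lambda_1\le\lambda+1$, because the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Thus $\Sigma\in\mathcal C(m,1,\rho)$.

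*Step 2: The eigenvector reveals $Fz$.* The leading eigenvector is proportional to $(y;1)$, where

$$y=(\lambda_1I-\Sigma_1)^{-1}b=\frac b{\lambda_1}+\frac{\Sigma_1b}{\lambda_1^2}+O(\rho^{5/2}).$$

Here and in this step, the remainders are bounded in norm with absolute constants. The second block of $b$ is zero, and that of $\Sigma_1b$ is $\sqrt\lambda\,Fz/4$. Since $\|y\|^2=O(\rho)$, the second block of $v_1$ is $\rho^{3/2}(Fz/4+O(\rho))$, and its last entry is $1-O(\rho)$.

Choose the sign of the output unit vector so that its last entry is nonnegative. Let $f$ be $4\rho^{-3/2}$ times its second block. If the error is at most $(1/4-\xi)\rho^{3/2}$, then, for small $\rho_0$,

$$\|f-Fz\|\le1-4\xi+O(\rho)\le1-3\xi.\tag{8}$$

*Step 3: One summary cannot satisfy (8) for many $z$.* Put $q=\lceil64(S+m)/(\xi^2m)\rceil$. The hypothesis gives $q(t+m)\le65cm^2/\xi^2$. For small $c$ and large $m$, we therefore have

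$$q\le d,\qquad qt\le\xi hd/16.$$

Choose $q$ disjoint groups of $u=\lfloor d/q\rfloor\ge d/(2q)$ columns of $F$. Let $z_1,\ldots,z_q$ be their normalized indicator vectors.

Fix the random bits of the procedure, and fix any string of $S$ bits as the summary, independently of $F$. Run the second phase on all of $z_1,\ldots,z_q$, obtaining $f_1,\ldots,f_q$. On answers inconsistent with the summary, extend its behavior arbitrarily, still with at most $t$ reads per run.

At most $qt$ entries of $F$ are read in total. Call a group *heavy* if more than $\xi hu$ of its entries are read. At most $qt/(\xi hu)\le q/8$ groups are heavy.

Condition on all reads and their answers. The $f_j$ are now fixed, and the unread entries are still independent Gaussians with their original law. Thus the vectors $Fz_j$ are conditionally independent. If group $j$ is not heavy, $Fz_j$ has independent Gaussian coordinates, each of variance at most $1/h$, with total variance at least $(1-\xi)^3$.

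An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and it falls below its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$ [16]. Apply this to $R_j=\|Fz_j-f_j\|$ with $L=h^{-1/2}$. For large $h$,

$$\mathbb ER_j\ge\sqrt{(1-\xi)^3-1/h}\ge1-2\xi,\qquad\Pr(R_j\le1-3\xi)\le e^{-\xi^2h/2}.$$

If (8) holds for at least $q/4$ groups, it holds for at least $q/8$ groups that are not heavy. This has probability at most

$$2^qe^{-\xi^2hq/16}\le2^qe^{-2(S+m)}.$$

A union bound over the $2^S$ strings gives probability at most $e^{-m}$, and it covers the summary actually written.

Hence, for random $F$ and uniformly random $j$, (8) holds with probability at most $1/4+e^{-m}$. This remains true after averaging over the random bits. A procedure that succeeded with probability at least $1/2$ on every matrix of the class would satisfy (8) with probability at least $\frac12(1-e^{-\xi^2h/8})$. This is a contradiction for large $m$. ■

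*Corollary 2:* Fix $k$, and let $\rho\to0$ and $m\to\infty$. Assume that $S\ge Cmk\log(m/\rho)$, for a sufficiently large absolute constant $C$, and that $(S+m)(t+m)=o(m^3)$. The least error that an $(S,t)$-procedure can guarantee on $\mathcal C(m,k,\rho)$ with probability $1/2$ is

$$\left(\tfrac14+o(1)\right)\rho^{3/2}.$$

It is attained deterministically with $t=0$.

*Proof:* Theorem 2 gives the lower bound. For the upper bound, use Algorithm 1 with $\mu=3/4$. The old block of $\hat\Sigma(3/4)$ is $U_k(\Gamma_k-\frac34I)U_k^{\mathrm T}+\frac34I$. Rounding $U_k$ and $\Gamma_k$ to $O(\log(m/\rho))$ bits per entry changes this block by at most $\rho$ in norm. By (4), (7), and (1), the error is at most

$$\frac{\sqrt\rho/4+\rho}{1/\rho-7/4-\rho}=\left(\tfrac14+O(\sqrt\rho)\right)\rho^{3/2}.\qquad\blacksquare$$

### C. Error After Many Updates

In this subsection, $\Sigma$ is the current Gram matrix, $\tau=\lambda_{k+1}(\Sigma)$, and $K=1+322p\log_2N=O(\log^2N)$.

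*Theorem 3:* Run Algorithm 2 in exact arithmetic on a stream of at most $N$ samples that is fixed independently of its random choices. With probability at least $1-1/N$, the following statements hold at every time $n>k$.

(a) We have $\delta\le K\tau$. In particular, Theorem 1 applies to $\hat\Sigma(0)$ with $s=0$ and $\omega\le(K\tau)^{3/2}$.

(b) If $\lambda_k>0$ and $\lambda_k\ge2K\lambda_{k+1}$, then

$$\sin\Theta_k(\Sigma,\tilde\Sigma)\le3\sqrt K\left(\frac{\lambda_{k+1}}{\lambda_k}\right)^{3/2}.$$

The proof uses two lemmas from the Appendix. In both, $G\succeq0$ has order at most $N$, and $L$ is the lower triangular matrix with $L+L^{\mathrm T}=G$.

*Lemma 1:* For every unit vector $y$ and every integer $p\ge2$,

$$y^{\mathrm T}Gy\le8ep\,\|y^{\mathrm T}L^p\|^{1/p}.$$

*Lemma 2:* If $G$ has at most $k$ eigenvalues greater than $\tau\ge0$, the singular values of $L$ satisfy

$$\sigma_j(L)\le\tau\log_2N+\frac{5k\|G\|}{4j}.$$

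*Proof of Theorem 3:* Let $Q_i$ contain all vectors emitted so far by stage $i$, padded with zeros. Put $\delta_i=\|Q_i^{\mathrm T}\Sigma Q_i\|$, with $\delta_i=0$ if there are none.

Every stage applies only orthogonal transformations. Thus its stored basis and its emitted vectors together form an orthonormal basis for the span of its inputs. In particular, $[W,Q_M]$ is orthogonal and $\delta=\delta_M$.

Each diagonal entry of $Q_0^{\mathrm T}\Sigma Q_0$ is the smallest Ritz value of $\Sigma$ on a subspace of dimension $k+1$. It is therefore at most $\tau$. Taking the trace gives

$$\delta_0\le N\tau.\tag{9}$$

Fix a stage $i\ge1$ that has received $\nu>\kappa$ vectors, since otherwise $\delta_i=0$. Write $Q=Q_{i-1}$ and $G=Q^{\mathrm T}\Sigma Q=L+L^{\mathrm T}$. Then $\|G\|=\delta_{i-1}$, and $\lambda_{k+1}(G)\le\tau$ by interlacing. Let $\Omega\in\mathbb R^{\nu\times\kappa}$ collect the rows $z_0$ drawn by this stage. It is independent of $G$.

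Later samples do not change existing entries of $G$, and $L$ is lower triangular. Step 2a) therefore computes the new row of each $L^a\Omega$, and induction gives

$$H_a=QL^a\Omega\quad(a<p),\qquad BC=QL^p\Omega.$$

Every unit vector in $\mathrm{range}(Q_i)$ has the form $Qy$ with $\|y\|=1$ and is orthogonal to $B$. Consequently,

$$y^{\mathrm T}L^p\Omega=0.\tag{10}$$

We next use the Gaussian range-finder argument of [17]. Split the right singular vectors of $L^p$ as $[P_1,P_2]$, where $P_1$ contains the first $\kappa$, and put $\Omega_j=P_j^{\mathrm T}\Omega$. Equation (10) gives $y^{\mathrm T}L^pP_1=-y^{\mathrm T}L^pP_2\Omega_2\Omega_1^{-1}$. Hence

$$\|y^{\mathrm T}L^p\|\le\left(1+\|\Omega_2\|\,\|\Omega_1^{-1}\|\right)\sigma_\kappa(L^p).$$

Conditionally on $G$, both $\Omega_j$ are standard Gaussian. The norm of a row of $\Omega_1^{-1}$ is the reciprocal of the distance from one column of $\Omega_1$ to the span of the others. This distance is distributed as $|N(0,1)|$, so it is below $N^{-5}$ with probability at most $N^{-5}$. Thus $\|\Omega_1^{-1}\|\le N^{11/2}$ except with probability $N^{-4}$. Since $\mathbb E\|\Omega_2\|_{\mathrm F}^2\le N^2$, we also have $\|\Omega_2\|\le N^3$ except with probability $N^{-4}$.

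There are at most $MN$ pairs $(i,\nu)$, and $2MN^{-3}\le1/N$. With probability at least $1-1/N$, therefore, all such pairs and all such $y$ satisfy

$$\|y^{\mathrm T}L^p\|\le N^9\sigma_\kappa(L^p)\le e^p\sigma_\kappa(L^p).\tag{11}$$

Put $\beta=\tau\log_2N+5k\delta_{i-1}/(4\kappa)$. Lemma 2 gives $\sigma_j(L)\le\kappa\beta/j$ for $j\le\kappa$. Horn's inequality [18] states that $\prod_{j\le\kappa}\sigma_j(AA')\le\prod_{j\le\kappa}\sigma_j(A)\sigma_j(A')$. It follows that

$$\sigma_\kappa(L^p)^{1/p}\le\Big(\prod_{j\le\kappa}\sigma_j(L)\Big)^{1/\kappa}\le\frac{\kappa\beta}{(\kappa!)^{1/\kappa}}\le e\beta.$$

Combining this with (11) and Lemma 1, and using $8e^3<161$, yields

$$\delta_i\le161p\beta\le161p\,\tau\log_2N+\tfrac12\delta_{i-1}.$$

Iterating from (9) gives $\delta_M\le2^{-M}N\tau+322p\,\tau\log_2N\le K\tau$. This proves (a).

For (b), let $P$ be the orthogonal projector onto $\mathrm{range}(XW)$. Then $\tilde\Sigma=X^{\mathrm T}PX$. The matrix $\tilde E=\Sigma-\tilde\Sigma=X^{\mathrm T}(I-P)X$ is positive semidefinite and satisfies $\tilde E=\tilde E\Pi$.

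Let $y$ be a unit vector with $Py=0$, and put $z=X^{\mathrm T}y$. Since $W^{\mathrm T}z=0$,

$$\lambda_k\|V_k^{\mathrm T}z\|^2\le z^{\mathrm T}\Sigma z\le\delta\|z\|^2\le\tfrac12\lambda_k\|z\|^2.$$

The component of $X^{\mathrm T}y$ orthogonal to $V_k$ has squared norm at most $\tau$. Hence $\|z\|^2\le2\tau$, and so $\|\tilde E\|\le2\tau$.

As in (7), $\|\Pi V_k\|\le\|\Pi X^{\mathrm T}\|/\sqrt{\lambda_k}=\sqrt{\delta/\lambda_k}$. Also, $\lambda_{k+1}(\tilde\Sigma)\le\tau$, because $\tilde\Sigma\preceq\Sigma$. By (1),

$$\sin\Theta_k(\Sigma,\tilde\Sigma)\le\frac{2\tau\sqrt{K\tau/\lambda_k}}{\lambda_k-\tau}\le3\sqrt K\left(\frac\tau{\lambda_k}\right)^{3/2}.\qquad\blacksquare$$

*Theorem 4:* Run Algorithm 3 in exact arithmetic for any number of updates. Suppose that the initial batch satisfies $\gamma_k>\lambda_{k+1}(\Sigma)$. Then $\delta\le\lambda_{k+1}$ and

$$\sin\Theta_k(\Sigma,\hat\Sigma(0))\le\frac{(\lambda_{k+1}/\lambda_k)^{3/2}}{1-\lambda_{k+1}/\lambda_k}.$$

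*Proof:* The form $\Sigma-\tau I$ is positive definite on $\mathrm{range}(Z)$, since $Z^{\mathrm T}\Sigma Z=\Gamma_k$. A vector $y$ orthogonal to $Z$ and $\Sigma Z$ satisfies $y^{\mathrm T}(\Sigma-\tau I)Z=0$. If $y^{\mathrm T}\Sigma y>\tau\|y\|^2$, the form would be positive definite on a subspace of dimension $k+1$. This contradicts $\tau=\lambda_{k+1}$, so $\delta\le\tau$. Since $\lambda_k\ge\gamma_k>\tau$, Theorem 1(b) applies with $\mu=s=0$. ■

The inertia argument in this proof is closely related to the theory of optimal subspaces for Kolmogorov widths [19].

### D. Computational Complexity

Algorithm 1 needs $O(n(k+r))$ storage and $O(n(k+r)^2)$ operations.

Algorithm 2 stores $O(k+Mp\kappa)=O(k\log^3N)$ vectors of length $n$. A sample costs $O(nk\log^3N)$ operations, plus one eigenproblem of order $k+1$. For this count, stage 0 keeps its small projected matrix and splits off the Ritz vector by a Householder reflection. An output costs $O(n\ell^2)$ operations, with $\ell=O(k\log^2N)$.

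Algorithm 3 stores $3k$ vectors. It costs $O(nk)$ operations per sample and $O(nk^2)$ per output.

None of the three algorithms reevaluates an old inner product.

### E. Remarks

Theorem 2 also applies to streams, since the state before the last sample is a summary of $\Sigma_1$. The error in Theorem 3(b) is thus within a factor $O(\log N)$ of the lower bound. We do not know whether this factor, or the condition $\lambda_k\ge2K\lambda_{k+1}$, is necessary.

The lower bound counts bits, whereas Theorems 3 and 4 assume exact arithmetic. Finite storage precision is treated only for one update, in Corollary 2. The constants in Algorithm 2 are large and have not been tuned for practical use.

The guarantees concern a different access model from that of [7] and [9], because each new sample is compared with all old ones. They do not contradict the lower bound in [9].

## V. Incremental Kernel PCA

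The algorithms use only entries of $\Sigma$, and the proofs use only a factorization $\Sigma=X^{\mathrm T}X$. All the upper bounds therefore hold for a positive semidefinite kernel $\mathcal K$ with feature map $\Phi$, on setting $\Sigma_{ij}=\mathcal K(x_i,x_j)$.

Each kernel value is computed once, when the later of its two samples arrives. A computed eigenvector $w$ represents the feature-space direction $\sum_j(w)_j\Phi(x_j)$. For eigenvectors of $\hat\Sigma(\mu)$, Theorem 1(c) bounds the angle between this direction and its batch counterpart.

## VI. A Worked Example

Take $k=1$ and two orthogonal old samples, with $\Sigma_1=\mathrm{diag}(2\varepsilon,\varepsilon)$. Add a sample of squared norm $\lambda>2\varepsilon$ parallel to the second one, and put $\rho=\varepsilon/\lambda$. Then

$$\hat\Sigma(\mu)=\begin{bmatrix}2\varepsilon&0&0\\0&\mu&\sqrt{\varepsilon\lambda}\\0&\sqrt{\varepsilon\lambda}&\lambda\end{bmatrix},\qquad\Sigma=\hat\Sigma(\varepsilon).$$

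For $0\le\mu\le\varepsilon$, the leading eigenvector lies in the plane of $e_2$ and $e_3$. Its angle with $e_3$ is $\frac12\arctan\big(2\sqrt{\varepsilon\lambda}/(\lambda-\mu)\big)$. SVDU-IPCA returns $e_3$ itself. Table I lists the resulting errors.

TABLE I
SINE OF THE ERROR ANGLE IN THE EXAMPLE

| Method | Leading term as $\rho\to0$ | Value at $\rho=0.01$ |
|---|---|---|
| Output of SVDU-IPCA [1] | $\rho^{1/2}$ | $1.0\times10^{-1}$ |
| Eigenvector of $\hat\Sigma(0)$ | $\rho^{3/2}$ | $9.7\times10^{-4}$ |
| Algorithm 1 | $\frac14\rho^{3/2}$ | $2.4\times10^{-4}$ |

## VII. Conclusion

The first-order bound of [1] has been replaced by a nonasymptotic bound of order $\varepsilon^{3/2}$, which also contains the low-rank-plus-shift case. For one update under the memory and reevaluation limits of Corollary 2, the minimax error is asymptotically $\frac14\rho^{3/2}$. Replacing the discarded eigenvalues by three quarters of their upper bound attains it. Under the spectral conditions of Theorems 3 and 4, the same exponent holds after many updates. The optimal logarithmic factor for an empty start remains open.

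## Appendix

*Proof of Lemma 1:* This is an inequality of Landau–Kolmogorov type for a contraction semigroup. Since $L+L^{\mathrm T}\succeq0$, we have $\|e^{-xL}\|\le1$ for $x\ge0$.

Let $f(x)=y^{\mathrm T}e^{-xL}y$, and take any $\alpha>\|y^{\mathrm T}L^p\|^{1/p}$. Then $|f|\le1$ and $|f^{(p)}|\le\alpha^p$ on $[0,\infty)$.

Put $h=p/(e\alpha)$, and let $T$ be the Taylor polynomial of $f$ at zero of degree $p-1$. On $[0,h]$,

$$|T|\le1+\frac{(\alpha h)^p}{p!}\le2.$$

By Markov's inequality [20], a polynomial of degree at most $p$ that is bounded by $A$ on an interval of length $h$ has derivative at most $2p^2A/h$ in absolute value there. Hence

$$y^{\mathrm T}Gy=-2T'(0)\le8p^2/h=8ep\alpha.$$

Letting $\alpha$ decrease to $\|y^{\mathrm T}L^p\|^{1/p}$ proves the lemma. ■

*Proof of Lemma 2:* The two estimates below are forms of classical bounds for triangular truncation [21], [22]. Write $G=G'+G''$, where $G'$ is the best rank-$k$ approximation, and split $L=L'+L''$ accordingly. Then $G'\succeq0$, $\operatorname{tr}G'\le k\|G\|$, and $0\preceq G''\preceq\tau I$.

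Bisect the index set recursively. The strictly lower part of $G''$ becomes a sum of at most $\lceil\log_2N\rceil$ matrices. Each consists of off-diagonal blocks of $G''-\frac\tau2I$ in disjoint rows and columns, so each has norm at most $\tau/2$. The diagonal of $L''$ also has norm at most $\tau/2$. Since $N\ge4$,

$$\|L''\|\le\tfrac\tau2\left(1+\lceil\log_2N\rceil\right)\le\tau\log_2N.$$

For $x>0$, positivity of $G'$ and triangularity of $L'$ give

$$\prod_j\left(1+x^2\sigma_j(L')^2\right)\le\det\left(I+xG'+x^2L'^{\mathrm T}L'\right)=\det(I+xL')^2\le e^{x\operatorname{tr}G'}.$$

If $\sigma_j(L')>0$, choose $x=2/\sigma_j(L')$. The left side is then at least $5^j$, so

$$\sigma_j(L')\le\frac{2\operatorname{tr}G'}{j\ln5}\le\frac{5k\|G\|}{4j}.$$

The lemma follows from $\sigma_j(L)\le\sigma_j(L')+\|L''\|$. ■
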